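# Distributionally Robust Chance Constraints for Quasi-Convex Uncertainties: A Short Proof via Moment Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper revisits a theorem of Yang and Xu on chance constraints that must hold for every distribution with a given mean and a given positive definite covariance. The theorem says that when the constraint function is quasi-convex in the uncertain parameter, such a constraint is equivalent to a robust constraint over an ellipsoid. The original proof quotes the sharp Chebyshev inequality of Marshall and Olkin and extends it to non-closed sets. We give a direct proof in which both implications are read off from one rank-one perturbation of the identity matrix. It needs no nearest point, separating hyperplane, dual certificate or explicit extremal distribution, and it yields the Marshall–Olkin bound as a corollary. We also derive the worst-case CVaR reformulation for convex uncertainties and, under the original oracle assumptions, the tractability of the constraint.

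**Keywords** Chance constraints · Robust optimization · Chebyshev inequalities · Moment matrices

## 1 Introduction

A decision maker facing a random parameter $\boldsymbol\delta$ can often estimate its mean and covariance, but not its distribution. It is then natural to ask that a constraint $f(\mathbf x,\boldsymbol\delta)\ge\alpha$ on the decision $\mathbf x$ hold with probability at least $p\in(0,1)$ under every distribution with these moments. After centering $\boldsymbol\delta$, this gives the *distributionally robust chance constraint* (DRCC)

$$\inf_{\boldsymbol\delta\sim(0,\boldsymbol\Sigma)}\mathbb P[f(\mathbf x,\boldsymbol\delta)\ge\alpha]\ge p. \tag{1}$$

For bilinear $f$, (1) is a second order cone constraint (Calafiore and El Ghaoui [3]). Yang and Xu [11] went well beyond this case. Their main theorem states that if $\boldsymbol\Sigma$ is positive definite and $f$ is quasi-convex in $\boldsymbol\delta$, then (1) is equivalent to

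$$f(\mathbf x,\mathbf y)\ge\alpha\quad\text{whenever}\quad \mathbf y^\top\boldsymbol\Sigma^{-1}\mathbf y<\frac p{1-p}. \tag{2}$$

Their proof rests on the formula

$$\sup_{\boldsymbol\delta\sim(0,\boldsymbol\Sigma)}\mathbb P[\boldsymbol\delta\in T]=\frac1{1+\theta^2},\qquad \theta^2=\inf_{\mathbf y\in T}\mathbf y^\top\boldsymbol\Sigma^{-1}\mathbf y. \tag{3}$$

They quote it from Marshall and Olkin [9] for closed convex $T$ (see also Bertsimas and Popescu [2]) and then extend it to all convex $T$. The most compact complete proof of the closed case that we know is in Kuhn *et al.* [6, Proposition 6.6]. Combined with [11], it proves the theorem in four stages. With $\boldsymbol\Sigma=\mathbf I$, these are:

1. If $\theta=0$, approach the supremum by a sequence of distributions. It need not be attained, as $T=\{0\}$ shows.
2. If $\theta>0$, take the point $\mathbf y_0\in T$ nearest to the origin. Mix an atom at $\mathbf y_0$ with a distribution of mean $-\mathbf y_0/\theta^2$ and covariance $\frac{1+\theta^2}{\theta^2}(\mathbf I-\mathbf y_0\mathbf y_0^\top/\theta^2)$, and verify the moments of the mixture.
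3. Use the optimality condition for $\mathbf y_0$ to enclose $T$ in a half-space, and build from it a quadratic dual certificate of matching value. The scalar one-sided Chebyshev inequality can replace the certificate.
4. For non-closed $T$, shrink its closure towards a relative interior point and pass to the limit [11, Lemma 2].

Our contribution, presented in Section 3.1, replaces these stages by two short observations about the matrix

$$\mathbf I-q\begin{pmatrix}1\\ \mathbf y\end{pmatrix}\begin{pmatrix}1\\ \mathbf y\end{pmatrix}^{\!\top}.$$

If it is positive definite, then some admissible distribution has mass at least $q$ at $\mathbf y$. Conversely, if an event has probability $q$ and conditional mean $\mathbf y$ under an admissible distribution, then the matrix is positive semi-definite. The proof has no case distinctions, and the only theorem it quotes is the law of large numbers. Formula (3) follows from it. Section 3.2 completes the passage to tractability, where the argument is that of [11].

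The ingredients have a history. Splitting a moment matrix into the contributions of several events and a positive semi-definite remainder is central to Vandenberghe *et al.* [10], who treat sets defined by quadratic inequalities through semi-definite programming duality. The quantity $1/(1+\mathbf y^\top\boldsymbol\Sigma^{-1}\mathbf y)$ is the Christoffel function of degree one (e.g., Lasserre and Pauwels [7]), whose interpretation as a largest possible point mass is classical on the line (Akhiezer [1]). Chebyshev-type bounds on conditional means appear in Mallows and Richter [8]. Replacing part of a distribution by its mean is a standard device (e.g., Han *et al.* [5]), and Yang and Xu use it for other results [11, Appendices A and D.2]. We claim only the combination of these ideas into a shorter proof.

**Notation.** Vectors and matrices are in boldface, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbf A\succeq\mathbf B$ ($\mathbf A\succ\mathbf B$) when $\mathbf A-\mathbf B$ is symmetric positive semi-definite (definite). The set of distributions on $\mathbb R^k$ with mean zero and covariance $\boldsymbol\Sigma$ is $(0,\boldsymbol\Sigma)$. The unit mass at $\mathbf y$ is $\varepsilon_{\mathbf y}$, and $\mu|_T$ is the unnormalized restriction of a measure $\mu$ to $T$. For $\mathbf y\in\mathbb R^k$ we put $\hat{\mathbf y}=(1,\mathbf y^\top)^\top\in\mathbb R^{k+1}$.

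## 2 Formulation and Moment Matrices

Let $\mathbb X\subseteq\mathbb R^n$ be convex, and fix $f:\mathbb X\times\mathbb R^k\to\mathbb R$, $\alpha\in\mathbb R$ and $\boldsymbol\Sigma\succ0$. This is the setting of [11, Theorem 1], where $\boldsymbol\Sigma$ is inverted and the support of $\boldsymbol\delta$ is unrestricted. Let $S\subseteq\mathbb X$ be the feasible set of (1). Writing (1) presupposes that the event in it is measurable. We read it as a Borel set, and Remark 1 shows that this loses nothing.

The *moment matrix* of a finite non-negative measure $\nu$ on $\mathbb R^k$ with finite second moments is

$$\mathbf M(\nu)\triangleq\int\hat{\mathbf y}\hat{\mathbf y}^\top\,d\nu(\mathbf y)\succeq0 .$$

It is linear in $\nu$, and its entries are the total mass and the first and second moments of $\nu$. In particular, $\mu\in(0,\mathbf I)$ if and only if $\mathbf M(\mu)=\mathbf I$.

If $\nu$ has total mass $a>0$, and $\nu/a$ has mean $\mathbf m$ and covariance $\mathbf C$, then the definition of covariance gives

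$$\mathbf M(\nu)=a\,\hat{\mathbf m}\hat{\mathbf m}^\top+a\begin{pmatrix}0&0\\0&\mathbf C\end{pmatrix}. \tag{4}$$

We use this identity in both directions.

**(M1)** *For such a measure, $\mathbf M(\nu)\succeq a\,\hat{\mathbf m}\hat{\mathbf m}^\top$.* This holds because $\mathbf C\succeq0$.

**(M2)** *Every $(k+1)\times(k+1)$ matrix $\mathbf N\succ0$ is a moment matrix.* Write $\mathbf N$ as the right side of (4): the first column determines $a>0$ and $\mathbf m$, and the remaining block determines $\mathbf C$. Then $a\mathbf C$ is a Schur complement in $\mathbf N$, so $\mathbf C\succ0$. Take $\nu$ to be $a$ times the Gaussian distribution $\mathcal N(\mathbf m,\mathbf C)$.

## 3 The Chance Constraint

This section proves the equivalence of (1) and (2), and then turns to computation.

### 3.1 Equivalence to a Robust Constraint

**Theorem 1** (Yang and Xu [11, Theorem 1]) *Let $\boldsymbol\Sigma\succ0$, $p\in(0,1)$ and $r=p/(1-p)$. If $f(\mathbf x,\cdot)$ is quasi-convex for each $\mathbf x\in\mathbb X$, then*

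$$S=\{\mathbf x\in\mathbb X\mid f(\mathbf x,\mathbf y)\ge\alpha\ \text{ for all }\mathbf y\text{ with }\mathbf y^\top\boldsymbol\Sigma^{-1}\mathbf y<r\}. \tag{5}$$

*If each $f(\cdot,\mathbf y)$ is also concave, then $S$ is convex. If each $f(\mathbf x,\cdot)$ is also continuous, then (5) holds with "$\le r$" in place of "$<r$".*

*Proof* Replacing $f(\mathbf x,\mathbf y)$ by $f(\mathbf x,\boldsymbol\Sigma^{1/2}\mathbf y)$, we may take $\boldsymbol\Sigma=\mathbf I$. Since $1+r=1/(1-p)$, the ellipsoid in (5) becomes the open ball

$$B=\{\mathbf y\mid(1-p)\|\hat{\mathbf y}\|^2<1\}.$$

For each $\mathbf x$, the set $T=\{\mathbf y\mid f(\mathbf x,\mathbf y)<\alpha\}$ is convex by quasi-convexity. So (5) follows once we show that, for convex $T$,

$$T\cap B\ne\emptyset\iff\mu(T)>1-p\ \text{ for some }\mu\in(0,\mathbf I). \tag{6}$$

For $q>0$, the least eigenvalue of $\mathbf I-q\hat{\mathbf y}\hat{\mathbf y}^\top$ is $1-q\|\hat{\mathbf y}\|^2$. We use this in both implications.

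($\Rightarrow$) Given $\mathbf y\in T\cap B$, choose $q>1-p$ with $q\|\hat{\mathbf y}\|^2<1$. Then $\mathbf I-q\hat{\mathbf y}\hat{\mathbf y}^\top\succ0$, so by (M2) this matrix is $\mathbf M(\nu)$ for some $\nu$. The measure $\mu=\nu+q\varepsilon_{\mathbf y}$ has $\mathbf M(\mu)=\mathbf I$ and $\mu(T)\ge q>1-p$.

($\Leftarrow$) Given $\mu\in(0,\mathbf I)$ with $q=\mu(T)>1-p$, let $\mathbf m$ be the mean of the conditional distribution $\mu|_T/q$. By (M1),

$$\mathbf I=\mathbf M(\mu)\succeq\mathbf M(\mu|_T)\succeq q\,\hat{\mathbf m}\hat{\mathbf m}^\top .$$

Hence $(1-p)\|\hat{\mathbf m}\|^2<q\|\hat{\mathbf m}\|^2\le1$, that is, $\mathbf m\in B$. Almost surely, the running averages of independent samples from $\mu|_T/q$ lie in $T$ by convexity and converge to $\mathbf m$ by the law of large numbers. Since $B$ is open, they eventually lie in $T\cap B$.

This proves (5). Under concavity, (5) exhibits $S$ as an intersection of convex sets. Under continuity, $f(\mathbf x,\cdot)\ge\alpha$ holds on $B$ exactly when it holds on the closure of $B$. $\square$

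**Remark 1** A convex set need not be Borel, but this does not affect the theorem. If $T$ meets $B$, the first implication puts an atom of mass greater than $1-p$ inside $T$. If $T$ misses the open set $B$, then so does its closure $\overline T$, which is convex and Borel. The second implication then gives $\mu(\overline T)\le1-p$ for all $\mu\in(0,\mathbf I)$. Thus (6) and Theorem 1 hold whether probabilities are read as inner or as outer probabilities.

The strict inequalities in (6) are what keep the proof short. Any point of $T\cap B$ will serve, including the origin, and there is always room to choose $q$. No extremal point or extremal distribution has to exist. The sharp bound nevertheless follows.

**Corollary 1** (Marshall and Olkin [9]; [11, Lemma 2]) *Formula (3) holds for every $\boldsymbol\Sigma\succ0$ and every convex $T\subseteq\mathbb R^k$, with both sides zero when $T$ is empty.*

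*Proof* Take $\boldsymbol\Sigma=\mathbf I$ as before. The set $T$ meets $B$ exactly when $1/(1+\theta^2)>1-p$. By (6), the two sides of (3) therefore exceed the same numbers $1-p\in(0,1)$. Both sides lie in $[0,1]$, so they are equal. $\square$

Inequality (M1) also shortens the proof of the link with the worst-case Conditional Value at Risk (CVaR). The argument in [11, Appendix A] constructs a new distribution and needs a spectral decomposition when its covariance is singular. Neither step is needed here.

**Corollary 2** ([11, Corollary 1]) *Let $\boldsymbol\Sigma\succ0$ and $p\in(0,1)$, and let $f(\mathbf x,\cdot)$ be convex, and hence continuous, on $\mathbb R^k$. Then (1) holds if and only if*

$$\sup_{\boldsymbol\delta\sim(0,\boldsymbol\Sigma)}\mathrm{CVaR}_{1-p}(-f(\mathbf x,\boldsymbol\delta))\le-\alpha .$$

*Proof* The argument is in Appendix A. $\square$

### 3.2 Tractability of the Feasible Set

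As in [11], a set is called *tractable* if it is convex and has a polynomial-time separation oracle. We include the following standard deduction so that the computational result of [11] is covered as well.

**Theorem 2** (cf. [11, Theorem 2]) *Let $\boldsymbol\Sigma\succ0$ and $p\in(0,1)$, and let $\Psi\subseteq\mathbb X$ be tractable. Let $f$ be concave in $\mathbf x$, and quasi-convex and continuous in $\mathbf y$. Suppose that for $\mathbf x\in\Psi$ one can compute in polynomial time*

*(i) a super-gradient of $f(\cdot,\mathbf y)$ at $\mathbf x$, for any given $\mathbf y$; and*

*(ii) the minimum and a minimizer of $f(\mathbf x,\cdot)$ over $\Omega=\{\mathbf y\mid\mathbf y^\top\boldsymbol\Sigma^{-1}\mathbf y\le p/(1-p)\}$.*

*Then $\Psi\cap S$ is tractable.*

*Proof* The set is convex by Theorem 1. A query point $\mathbf x^*\notin\Psi$ is separated by the oracle for $\Psi$. For $\mathbf x^*\in\Psi$, compute a minimizer $\mathbf y^*$ as in (ii). By Theorem 1, $\mathbf x^*\in S$ exactly when $f(\mathbf x^*,\mathbf y^*)\ge\alpha$. If this fails, let $\mathbf g$ be a super-gradient of $f(\cdot,\mathbf y^*)$ at $\mathbf x^*$. Every $\mathbf x\in S$ satisfies

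$$\mathbf g^\top(\mathbf x-\mathbf x^*)\ge f(\mathbf x,\mathbf y^*)-f(\mathbf x^*,\mathbf y^*)\ge\alpha-f(\mathbf x^*,\mathbf y^*)>0 .$$

This separates $\mathbf x^*$ from $S$ if $\mathbf g\neq0$, and shows that $S$ is empty if $\mathbf g=0$. $\square$

Polynomial-time minimization of a linear function over $\Psi\cap S$ now follows from the ellipsoid method, exactly as in [11]. It has the usual meaning: for a convex body with a known enclosing ball, optimization to a prescribed tolerance reduces in polynomial time to separation (Grötschel *et al.* [4, Chapter 4]).

## 4 Conclusion

For a known mean, a known positive definite covariance and quasi-convex uncertainty, the equivalence between the DRCC and the ellipsoidal robust constraint comes down to the identity (4). Read in one direction, it shows that any point of the open ellipsoid can carry mass greater than $1-p$. Read in the other, it shows that any event of probability greater than $1-p$ has its conditional mean in that ellipsoid. Quasi-convexity is used once, to ensure that an average of violating parameters is again violating.

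## Appendix

### A Proof of Corollary 2

Take $\boldsymbol\Sigma=\mathbf I$, and put $L=-f(\mathbf x,\cdot)$ and $q=1-p$. Under a distribution $\mu$, the CVaR is the mean loss over the worst fraction $q$ of outcomes:

$$\mathrm{CVaR}_q(L)=\sup\Big\{\frac1q\int L\,d\nu\ \Big|\ 0\le\nu\le\mu,\ \nu(\mathbb R^k)=q\Big\}. \tag{7}$$

For $\mu\in(0,\mathbf I)$ these integrals are defined in $[-\infty,\infty)$, since the concave function $L$ has an affine majorant.

Suppose that (1) holds. Let $\mu\in(0,\mathbf I)$, let $\nu$ be as in (7), and let $\mathbf m$ be the mean of $\nu/q$. By (M1), $\mathbf I\succeq\mathbf M(\nu)\succeq q\hat{\mathbf m}\hat{\mathbf m}^\top$, so $\|\mathbf m\|^2\le p/(1-p)$. Jensen's inequality and Theorem 1 give

$$\frac1q\int L\,d\nu\le L(\mathbf m)\le-\alpha .$$

Suppose instead that (1) fails. Then $T=\{L>-\alpha\}$ has $\mu(T)>q$ for some $\mu\in(0,\mathbf I)$. The measure $\nu=q\,\mu|_T/\mu(T)$ is admissible in (7) and is carried by $T$. Hence $\mathrm{CVaR}_q(L)>-\alpha$ under $\mu$. $\square$
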